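# Eigenvalue switching and the effective dimension of dynamic principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension $d$, a smooth eigen-frame with distinct eigenvalues can be estimated from $n$ densely observed subjects with squared error of order $1/n$, whatever the dependence within a subject. We study how much of this rate survives when $d$ grows, for processes with Gaussian marginals and eigenvalues in $[1,2]$. For every choice of eigenvalue curves, the minimax squared error per eigenvector is at least of order $\min(d,\sqrt n)/n$. If the eigenvalues never change order, it is at least $\min(d,n)/n$ up to a logarithm. If they switch richly, for instance at random on a polynomially fine grid, the first bound is attained up to logarithms. The effective dimension then stops at $\sqrt n$, with no sparsity or mixing condition. The upper bound holds in every dimension when the switching pattern is known. For unknown two-level eigenvalues, it holds in every dimension given a crude base curve, and for $d\le n^{3/2}$ without one.

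*Keywords:* Arbitrary temporal dependence; eigenvalue switch; high dimension; matrix concentration; minimax lower bound

## 1. Introduction

Principal component analysis of longitudinal data must allow the eigenvalues to change order over time. Shao and Yao (2025) therefore estimate the whole eigen-frame, which they assume smooth, and place no regularity condition on the eigenvalue curves. With $n$ subjects, $m$ time points and distinct eigenvalues on the grid, their squared error is $O_p(m^{-4}+n^{-1})$. The dependence within a subject is unrestricted, and the dimension $d$ is fixed.

We ask what becomes of the term $n^{-1}$ when $d$ grows. A natural guess is that it becomes $d/n$ per eigenvector, or worse. That is the order for unstructured principal components at one time point (Johnstone and Lu, 2009), and further visits seem useless when they may be arbitrarily dependent.

We prove this lower bound, up to a logarithm, for eigenvalues that keep their order. For switching eigenvalues the guess is false. When the eigenvalues are known and switch richly, the minimax rate is

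$$\min\{d/n,\;n^{-1/2}\}$$

up to logarithms, and no eigenvalue pattern in $[1,2]$ permits a better one. Thus order switching is what makes a polynomial rate possible when $d\ge n$, and that rate is $n^{-1/2}$. We also extend the upper bound to unknown two-level eigenvalues.

In the literature, the rate $m^{-4}+n^{-1}$ originates in mean estimation (Cai and Yuan, 2011), and Chang and Hu (2026) give minimax results on a fixed manifold. Motta, Wu and Pourahmadi (2023) match eigenvectors across coalescing eigenvalues. Hu and Yao (2024) treat high dimensions using sparse eigenvectors and a fixed eigenvalue order. That changing variances help to identify common axes is classical (Flury, 1984; Pham and Cardoso, 2001). Recent minimax results for shared eigenspaces, such as Agterberg (2026) and Liu and Weng (2026), gain by pooling independent data sets. Here nothing is independent across time, and the dependence may be chosen with knowledge of the frame and the eigenvalues. We know of no earlier rate for this setting that is free of polynomial factors in $d$.

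In summary, the argument has three steps. First, the lower bound generates each trajectory from a finite Gaussian vector that carries little information about the frame. Second, a deterministic inequality shows that, under rich switching, the covariance contrasts of any single subject have a factor that is small on average. Third, these factors are used to reduce the dimension.

The inequality in the second step was suggested by Nayak's (1999) bound for quantum random access codes. Its proof combines the matrix Laplace method (Tropp, 2012) with Gaussian PAC-Bayesian smoothing, as used by Oliveira (2016).

## 2. Model and motivation

### 2.1. Model setup

Let $d\ge2$, $n\ge16$ and $L\ge1$. The letters $c,C$ denote positive universal constants. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

Independent copies $X_1,\dots,X_n$ of a process $X$ on $[0,1]$ are observed at $t_1,\dots,t_m$, where

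$$X(t)\sim N\big(0,\Sigma(t)\big),\qquad \Sigma(t)=P(t)\Lambda(t)P(t)^T .$$

The eigenvalues $\Lambda(t)=\operatorname{diag}(\lambda_1(t),\dots,\lambda_d(t))$ lie in $[1,2]$. The frame $P(t)=(e_1(t),\dots,e_d(t))$ is orthogonal, and $|e_k(t)-e_k(u)|\le L|t-u|$. Let $\mathcal P(\Lambda)$ be the class of all such laws with eigenvalue curves $\Lambda$. The joint law across time is arbitrary and need not be Gaussian.

Following Shao and Yao (2025), frames are compared modulo the signed permutation group $\mathcal G$. We use the chordal distance, normalized per eigenvector:

$$\mathcal L(\hat P,P)=\int_0^1\min_{g\in\mathcal G}\frac1d\|\hat P(t)g-P(t)\|_F^2\,dt,\qquad \mathcal R(\Lambda)=\inf_{\hat P}\sup_{\mathcal P(\Lambda)}E\,\mathcal L(\hat P,P).$$

The estimator in $\mathcal R(\Lambda)$ may use $\Lambda$. Lower bounds for it therefore also apply to unknown eigenvalues. We do not study the subsequent ranking of components by $L^p$ norms.

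### 2.2. Motivation and reformulation

The following heuristic explains the two rates. For a constant frame $P=I+\Delta$,

$$\Sigma(t)=\Lambda(t)+\{\Delta\Lambda(t)+\Lambda(t)\Delta^T\}+\Delta\Lambda(t)\Delta^T. \tag{1}$$

The linear term can be produced at all times by just two correlated Gaussian vectors. This gives the rate $d/n$. The quadratic term needs more vectors as the eigenvalues display more patterns. These vectors share a bounded total variance, so each has little noise to hide behind. Under rich switching the quadratic term becomes visible once its size exceeds $n^{-1/2}$.

To make richness precise, write $\langle f,g\rangle=w^{-1}\sum_{j\le w}f(j)g(j)$ for functions on $\{1,\dots,w\}$. Let $\sigma$ be uniform on $\{\pm1\}^d$. Let $\theta\le1/64$ be the universal constant fixed in Appendix B, and let $\lambda_{\max}^+$ denote the positive part of the largest eigenvalue.

**Definition 1.** An array $s=(s_k(j))\in\{\pm1\}^{d\times w}$, with columns $s(j)$, is *rich* if the following hold.

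- **(R1)** For all symmetric $d\times d$ matrices $B_1,\dots,B_d$,
$$\frac1w\sum_{j}\lambda_{\max}^+\Big(\sum_k s_k(j)B_k-\frac12\sum_kB_k^2\Big)\le4\log d+\frac1{2d}\sum_k\|B_k\|_F^2 .$$
- **(R2)** The Gram matrix of $1,s_1,\dots,s_d$ is within $\theta/d$ of the identity in operator norm.
- **(R3)** For all $a\in\mathbb R^d$ with $|a|\le2$, $\big|w^{-1}\sum_j|a^Ts(j)|-E|a^T\sigma|\big|\le\theta/d$.

**Proposition 1.** *If $w\ge Cd^3$, an array of independent fair signs is rich with probability at least $1-4\exp(-cw/d^3)$.*

## 3. Dynamic eigen-frame estimation

Divide $[0,1]$ into windows of length $h=1/\lceil Ld\sqrt n\rceil$, and designate $w$ grid points in each. Put $\ell=\log(ndw)$. The estimate is constant on each window. We describe one window and index its designated points by $j=1,\dots,w$.

Split the subjects into groups $0,1,2,3$, each of size $n_0=\lfloor n/4\rfloor$. A *leading eigenvector* means a unit eigenvector whose eigenvalue has the largest absolute value.

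### 3.1. Contrasts and their factorization

Given a sign array $s$, compute for each subject

$$M_k=\frac1w\sum_js_k(j)X(t_j)X(t_j)^T,\qquad S=\frac1w\sum_jX(t_j)X(t_j)^T+\frac RdI,$$

where $R=\max\{d,\max_j|X(t_j)|^2\}$. If $s_k$ follows the switches of $\lambda_k$ alone, then $EM_k$ is nearly a multiple of $e_ke_k^T$. However, a single $M_k$ can have a norm that is polynomial in $d$, so averaging is not enough.

Since $S$ is positive definite, there is a unique symmetric $B_k$ with

$$M_k=SB_k+B_kS.$$

Set $U_k=B_kSB_k$. The next inequality holds for every trajectory, which is why the temporal dependence plays no role.

**Proposition 2.** *If $s$ satisfies (R1), then $\sum_k\operatorname{tr}U_k\le3R\log d$.*

### 3.2. Estimation of the frame

If $d<\sqrt n$, let $\hat e_k$ be a leading eigenvector of the group-1 average of $M_k$. Otherwise apply the following algorithm for each $k$.

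**Algorithm 1.** Let $D_*$ be the largest power of two not exceeding $n_0$.

1. Average $U_k$ over group 1, and rank its eigenvectors by decreasing eigenvalue. For $D=1,2,4,\dots,D_*/2$, let $V_D$ be the span of those with ranks $D,\dots,2D-1$. Let $V_{D_*}$ be the span of the rest. Write $\Pi_D$ for the projection onto $V_D$, and skip zero spaces.
2. For $D<D_*$, average the matrices
$$\Pi_DM_k\Pi_D\,\mathbf 1\{\operatorname{tr}U_k\le n_0/D,\ \operatorname{tr}(\Pi_DS)\le160\,\ell D\}$$
over group 2. Let $v_D\in V_D$ be a leading eigenvector of this average.
3. Compress the group-3 average of $M_k$ to $V=\operatorname{span}\{v_D:D<D_*\}$. Return a leading eigenvector $\hat e_k\in V$.

In both cases, $\hat P$ is an orthogonal matrix nearest to $(\hat e_1,\dots,\hat e_d)$ in Frobenius norm. Given $s$, the computation takes polynomial time.

### 3.3. Recovery of the switching pattern

Suppose that the eigenvalues are unknown and take the values 1 and 2, as in the switching example of Shao and Yao (2025, Section 5.2). We estimate $s_k(j)=2\lambda_k(t_j)-3$ from group 0 in one of two ways, and then use $\hat s$ in place of $s$.

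*With a base curve.* Given unit vectors $r_k(t)$ that roughly follow $e_k(t)$, set $\hat s_k(j)=1$ if the group-0 average of $\{r_k(t_j)^TX(t_j)\}^2$ exceeds $3/2$. Otherwise set $\hat s_k(j)=-1$.

*Without a base curve.* Let $\hat\Sigma_j'$ and $\hat\Sigma_j''$ be the sample second-moment matrices at $t_j$ from the two halves of group 0, and put

$$\hat K(j,j')=\operatorname{tr}\{(2\hat\Sigma_j'-3I)(2\hat\Sigma_{j'}''-3I)\}.$$

Let $\hat s$ minimize $\sum_{j,j'}\{\hat K(j,j')-\hat s(j)^T\hat s(j')\}^2$ over rich arrays. This is a finite search, which we do not claim to be efficient.

## 4. Theoretical properties

The first result holds for every eigenvalue pattern and every grid.

**Theorem 1.** *For all eigenvalue curves with values in $[1,2]$,*

$$\mathcal R(\Lambda)\ge c\,\frac{d\wedge\sqrt n}{n}.$$

*If $\lambda_1(t)\ge\dots\ge\lambda_d(t)$ for all $t$, then also*

$$\mathcal R(\Lambda)\ge c\,\frac{d\wedge n}{n\log(d\wedge n)}.$$

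*Both bounds remain true if whole trajectories are observed, $X$ is jointly Gaussian, and the frame is constant with $\|P-I\|\le1/8$.*

Hence neither a smoother frame, a finer grid nor a crude base curve can restore the rate $n^{-1}$ uniformly in $d$.

For the upper bounds, each eigenvalue must switch in its own way.

**Assumption 1.** In every window there is a rich array $s$ such that, on the designated points, $\langle s_k,\lambda_k\rangle\ge1/8$ and $|\langle s_k,\lambda_l\rangle|\le1/(16d)$ for all $k$ and all $l\ne k$.

**Theorem 2.** *Under Assumption 1, the estimator of Section 3.2 computed with these arrays satisfies*

$$\sup_{\mathcal P(\Lambda)}E\,\mathcal L(\hat P,P)\le C\ell^4\,\frac{d\wedge\sqrt n}{n}.$$

*The factor $\ell^4$ can be dropped when $d<\sqrt n$.*

The next theorem does not require the pattern to be known.

**Assumption 2.** The eigenvalues take values in $\{1,2\}$, and in every window the array $s_k(j)=2\lambda_k(t_j)-3$ is rich.

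**Theorem 3.** *Under Assumption 2, the following bounds hold uniformly over $\mathcal P(\Lambda)$.*

*(i) If a nonrandom base curve satisfies $\{r_k(t_j)^Te_k(t_j)\}^2\ge3/4$ for all $k,j$, the estimator that uses it satisfies*

$$E\,\mathcal L(\hat P,P)\le C\ell^4\,\frac{d\wedge\sqrt n}{n}.$$

*(ii) The estimator without a base curve satisfies*

$$E\,\mathcal L(\hat P,P)\le C\ell^4\,\frac{d\wedge\sqrt n}{n}+C\ell\,\frac d{n^2}.$$

Suppose that $w$ is polynomial in $n$. With no side information, part (ii) is then optimal up to logarithms for $d\le n^{3/2}$, and it gives consistency for $d\le n^{2-\epsilon}$ with any fixed $\epsilon>0$. We do not know whether the term $d/n^2$ is necessary.

## 5. Illustration with random eigenvalue patterns

Let $t_j=j/m$. Draw the values $\lambda_k(t_j)$ independently, either all uniform on $[1,2]$ or all uniform on $\{1,2\}$, and extend them as step functions. In the first case the eigenvalues are almost surely distinct, as Shao and Yao (2025) require.

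**Corollary 1.** *If $m\ge CLd^4\sqrt n\log(ndL)$, then with probability at least $1-1/n$ over the eigenvalues,*

$$c\,\frac{d\wedge\sqrt n}{n}\le\mathcal R(\Lambda)\le C\log^4(ndL)\,\frac{d\wedge\sqrt n}{n}.$$

*In the two-level case, Assumption 2 holds on the same event.*

*Proof.* Take $w=\lceil C'd^3\log(ndL)\rceil$ for a large constant $C'$, and let $s_k(j)=\operatorname{sign}\{\lambda_k(t_j)-3/2\}$. These are independent fair signs. We have $E\langle s_k,\lambda_k\rangle\ge1/4$, and $E\langle s_k,\lambda_l\rangle=0$ for $l\ne k$. Proposition 1, Hoeffding's inequality and a union bound over windows give Assumption 1. Now apply Theorems 1 and 2. ∎

The worst temporal dependence in $\mathcal R(\Lambda)$ is chosen after the eigenvalues are drawn. For $d=n$ and fixed $L$, the risk is at most $Cn^{-1/2}\log^4n$ for these patterns, whereas it is at least $c/\log n$ for every pattern that keeps its order. We have not optimized the grid size or the logarithms.

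## Appendix A: Construction of least favourable processes

**Proof of Theorem 1.** Put $b=d\wedge n$, and form $q=\lfloor d/b\rfloor$ blocks of $b$ consecutive coordinates. Suppose that on each block there is a finite-dimensional factorization

$$\lambda_k(t)=u_k^T\varphi(t),\qquad|\varphi(t)|\le1,\quad|u_k|\le\gamma. \tag{2}$$

We first show that

$$\mathcal R(\Lambda)\ge c\min\big\{b/n,\ \gamma^{-1}\sqrt{b/n}\big\}. \tag{3}$$

Let $\varepsilon^2$ be $c_0$ times this minimum. Since $b\le n$, a small universal $c_0$ ensures $\varepsilon\le1/8$ and $\gamma\varepsilon^2\le1/4$.

*Step 1: the process.* Work on one block. Let $A$ be antisymmetric with $\|A\|\le\varepsilon$, and put $\Delta=e^A-I$, so that $\|\Delta\|\le\varepsilon$. Define $\Gamma_a=\operatorname{diag}(u_{ka})_k$ and $C_a=\Delta\Gamma_a\Delta^T$. Then

$$\sum_a\varphi_a(t)C_a=\Delta\Lambda(t)\Delta^T,\qquad\sum_aC_a^2\preceq\varepsilon^2\Delta\Big(\sum_a\Gamma_a^2\Big)\Delta^T\preceq\gamma^2\varepsilon^4I.$$

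Let $\xi=(Z,Y,Z',Z'',(W_a)_a)$ be a centered Gaussian vector whose listed components are standard normal in $\mathbb R^b$. Its only nonzero cross-covariances are

$$EZY^T=4\Delta,\qquad EW_aZ'^T=2C_a$$

and their transposes. Its covariance is $I+F$, where

$$\|F\|\le\max(4\varepsilon,2\gamma\varepsilon^2)\le\tfrac12,\qquad\|F\|_F^2\le32b\varepsilon^2+8b\gamma^2\varepsilon^4.$$

In particular $\xi$ exists. Define

$$X(t)=\frac12\Big\{Z+\Lambda(t)Y+Z'+\sum_a\varphi_a(t)W_a\Big\}+\Psi(t)^{1/2}Z'',$$

where $\Psi=\Lambda-\frac14\{(2+|\varphi|^2)I+\Lambda^2\}$. The diagonal entries of $\Psi$ are at least $(\lambda_k-1)(3-\lambda_k)/4\ge0$. Expanding the covariance and using (1) gives $\operatorname{var}X(t)=e^A\Lambda(t)e^{-A}$.

Use independent blocks. On each remaining coordinate use $\lambda_k(t)^{1/2}$ times an independent standard normal variable. For block-diagonal $A$, this gives a law $\mathbb P_A\in\mathcal P(\Lambda)$ with frame $e^A$.

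The map from the latent vectors to the trajectory does not involve $A$. Also, the Kullback–Leibler divergence of $N(0,I+F)$ from $N(0,I)$ is at most $\|F\|_F^2/2$ when $\|F\|\le1/2$. Hence

$$\mathrm{KL}(\mathbb P_A^{\otimes n},\mathbb P_0^{\otimes n})\le nd(16\varepsilon^2+4\gamma^2\varepsilon^4)\le20c_0\,db. \tag{4}$$

*Step 2: the packing.* The blocks have $\nu=qb(b-1)/2\ge db/8$ entries above the diagonal. A $b\times b$ antisymmetric matrix of random signs has expected norm at most $C\sqrt b$. So at least 95% of such matrices have norm at most $C_1\sqrt b$. Consequently, at least $0.95^q2^\nu\ge2^{0.9\nu}$ sign patterns obey this bound in every block.

A Hamming ball of radius $\nu/8$ has at most $2^{0.55\nu}$ points. Greedy selection gives $H\ge\max(2,2^{0.35\nu})$ of these patterns with pairwise distances above $\nu/8$. Scale them by $\varepsilon/(C_1\sqrt b)$ and add $A=0$. Distinct members of the resulting family satisfy $\|A-A'\|_F^2\ge c\varepsilon^2d$.

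The exponential series gives

$$\|e^A-e^{A'}\|_F\ge(2-e^{\varepsilon})\|A-A'\|_F\ge\tfrac12\|A-A'\|_F.$$

Corresponding columns of $e^A$ and $e^{A'}$ are within $2\varepsilon$, while any other signed pair of columns is at least $\sqrt2-2\varepsilon$ apart. The minimum over $\mathcal G$ is therefore attained at $I$, and $\mathcal L(e^A,e^{A'})\ge c\varepsilon^2$.

For small $c_0$, (4) is at most $(\log H)/16$. Lemma 1(d), applied to the pseudometric $\mathcal L^{1/2}$, proves (3).

*Step 3: two factorizations.* On a block, take $\varphi(t)=(\lambda_k(t))_k/(2\sqrt b)$, and let $u_k$ be $2\sqrt b$ times the $k$th coordinate vector. Then (2) holds with $\gamma=2\sqrt b$, and (3) gives the first bound.

Now suppose that the eigenvalues keep their order. On a block they can be written as

$$\lambda_k(t)=\sum_{r\le b}a_r(t)\mathbf 1\{k\le r\},\qquad a_r\ge0,\quad\sum_ra_r\le2.$$

We use the standard dyadic factorization of initial segments (see, for example, Dwork et al., 2010). Put $J=\lceil\log_2b\rceil+1$, and index coordinates by the dyadic intervals of $\{1,\dots,2^{J-1}\}$. Let $\chi_k$ indicate the $J$ intervals containing $k$. Let $\psi_r$ indicate a partition of $\{1,\dots,r\}$ into at most $J$ dyadic intervals. Then $\chi_k^T\psi_r=\mathbf 1\{k\le r\}$.

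The choices $u_k=2\sqrt J\chi_k$ and $\varphi=\sum_ra_r\psi_r/(2\sqrt J)$ satisfy (2) with $\gamma=2J$. Since $b\le n$, (3) gives the second bound. ∎

## Appendix B: Analysis of the estimators

**Proof of Proposition 2.** Put $H_j=\sum_ks_k(j)B_k-\frac12\sum_kB_k^2$. Average the inequality $X(t_j)^TH_jX(t_j)\le R\,\lambda_{\max}^+(H_j)$ over $j$ and apply (R1). By the definition of $S$, this gives

$$\sum_k\operatorname{tr}(M_kB_k)-\frac12\sum_k\operatorname{tr}(SB_k^2)\le4R\log d.$$

Since $\operatorname{tr}(M_kB_k)=2\operatorname{tr}(SB_k^2)=2\operatorname{tr}U_k$, the left side equals $\frac32\sum_k\operatorname{tr}U_k$. ∎

Both upper bounds follow from the next result, which allows an imperfect array.

**Proposition 3.** *Fix a window, and let $P=(e_1,\dots,e_d)$ be the frame at its right endpoint. Let $s$ be a nonrandom rich array and $\pi$ a permutation. Define*

$$\kappa_k=\langle s_k,\lambda_{\pi(k)}\rangle,\qquad\beta_k=\max_{l\ne\pi(k)}|\langle s_k,\lambda_l\rangle|.$$

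*Let $\mathcal K$ be any set of indices with $|\kappa_k|\ge1/8$ and $\beta_k\le1/16$. Then*

$$E\min_{g\in\mathcal G}\frac{\|\hat Pg-P\|_F^2}d\le C\Big(1-\frac{|\mathcal K|}d\Big)+C\begin{cases}d/n,&d<\sqrt n,\\[2pt] \ell^4n^{-1/2}+\ell d^{-1}\sum_{k\in\mathcal K}\beta_k,&d\ge\sqrt n.\end{cases}$$

*Proof.* Projection onto the orthogonal group at most doubles the Frobenius error. Also $\min_\pm|\hat e\pm e|^2\le2\{1-(\hat e^Te)^2\}$ for unit vectors. It therefore suffices to bound $E\{1-(\hat e_k^Te_{\pi(k)})^2\}$ for $k\in\mathcal K$. Fix such a $k$, drop it from the notation, and write $e=e_{\pi(k)}$.

Put $M^\circ=\sum_l\langle s_k,\lambda_l\rangle e_le_l^T$. On the window, $\|P(t_j)-P\|\le L\sqrt d\,h$, so $\|EM-M^\circ\|\le4/\sqrt n$.

If $d<\sqrt n$, convexity and Lemma 1(c) show that the group-1 average $\bar M$ satisfies $E\|\bar M-M^\circ\|^2\le Cd/n$. The leading eigenvalue of $M^\circ$ exceeds the others by $1/16$ in absolute value. The Davis–Kahan inequality gives the claim.

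From now on let $d\ge\sqrt n$, and put

$$\eta=\|EM-\kappa ee^T\|\le\beta+4/\sqrt n,\qquad\tau=\ell+E\operatorname{tr}U.$$

*Step 1: moments.* For a unit vector $x$ we have $E\exp\{(x^TX(t_j))^2/8\}\le\sqrt2$. By convexity, $Ee^{R/(8d)}\le e^{1/8}+\sqrt2w\le3w$. For nonrandom $Q\succeq0$ of trace one, convexity and the Cauchy–Schwarz inequality then give $Ee^{\operatorname{tr}(QS)/16}\le3w$. Thus

$$\mathrm{pr}\{\operatorname{tr}(QS)>160\ell\}\le3w(ndw)^{-10}, \tag{5}$$

and both $\operatorname{tr}(QS)$ and $R/d$ have $L^4$ norm at most $C\ell$. Proposition 2 yields

$$\frac1d\sum_k\tau_k\le C\ell^2, \tag{6}$$

and it shows that $\operatorname{tr}U$ has $L^4$ norm at most $Cd\ell^2$. Split on the event in (5), with $Q=xx^T$, and apply Hölder's inequality to obtain

$$E\{x^TSx\,(1+\operatorname{tr}U)\}\le C\ell\tau\qquad(|x|=1). \tag{7}$$

The definitions of $M$, $S$ and $U$ also give

$$|x^TMx|\le x^TSx,\qquad|x^TMx|=2|x^TSBx|\le2(x^TSx)^{1/2}(x^TUx)^{1/2}. \tag{8}$$

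*Step 2: what group 1 learns.* For $D\le D_*$, set $T=n_0/D\ge1$ and $W=U/\max(1,\operatorname{tr}U/T)$. Then $0\preceq W\preceq TI$ and $W\preceq U$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\log Ee^{-W/T}\preceq-EW/(2T)$.

Let bars denote group-1 averages. Lemma 1(a) gives

$$E\operatorname{tr}\exp\Big\{\frac D2(EW-2\bar W)\Big\}\le d,$$

so that $E\lambda_{\max}^+(EW-2\bar W)\le2\log(d+1)/D$. By the choice of $V_D$,

$$\|\Pi_D\bar W\Pi_D\|\le\|\Pi_D\bar U\Pi_D\|\le\operatorname{tr}\bar U/D.$$

Hence the random number $\mu_D=D\|\Pi_D(EW)\Pi_D\|$ satisfies

$$E\mu_D\le C\tau. \tag{9}$$

*Step 3: the last subspace.* Condition on group 1, and let $x\in V_{D_*}$ be a unit vector. We have $U\preceq(1+\operatorname{tr}U)W$ and $D_*>n_0/2$. By (7), (8) and the Cauchy–Schwarz inequality,

$$|x^T(EM)x|\le C(\ell\tau\mu_{D_*}/n)^{1/2}.$$

Take $x$ parallel to $\Pi_{D_*}e$ and use (9):

$$|\kappa|\,E|\Pi_{D_*}e|^2\le\eta+C\tau\sqrt{\ell/n}. \tag{10}$$

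*Step 4: the other subspaces.* Fix $D<D_*$, write $\Pi=\Pi_D$, and again condition on group 1. Let $\mathcal E$ be the event in step 2 of Algorithm 1, and let $\hat M_D$ be the average formed there.

We first bound the truncation bias. On $\{\operatorname{tr}U>T\}$ we have $U=(\operatorname{tr}U/T)W$. So for a unit vector $x\in V_D$,

$$E\big[|x^TMx|\,\mathbf 1\{\operatorname{tr}U>T\}\big]\le2\Big\{\frac{E(x^TSx\operatorname{tr}U)}T\cdot\frac{\mu_D}D\Big\}^{1/2}\le C\Big(\frac{\ell\tau\mu_D}n\Big)^{1/2}.$$

The second condition in $\mathcal E$ adds at most $C/n$, by (5) and the first inequality in (8).

For the fluctuation, note that $\hat M_D$ averages $Y+Y^T$, where

$$Y=(\Pi S^{1/2})(S^{1/2}B\Pi)\mathbf 1_{\mathcal E}.$$

This factorization, and the equality $U=W$ on $\mathcal E$, give

$$YY^T\preceq(\operatorname{tr}U)\,\Pi S\Pi,\qquad Y^TY\preceq160\ell D\,\Pi W\Pi,\qquad\|Y\|^2\le160\ell n_0.$$

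Thus $\|EYY^T\|\le C\ell\tau$ by (7), and $\|EY^TY\|\le C\ell\mu_D$. By Lemma 1(b), the expected norm of the fluctuation is at most

$$C\ell\{(\tau+\mu_D)/n\}^{1/2}+C\ell^{3/2}n^{-1/2}.$$

Now average over group 1, using (9) and $\tau\ge\ell$:

$$E\|\hat M_D-\kappa(\Pi e)(\Pi e)^T\|\le\eta+C\tau\sqrt{\ell/n}. \tag{11}$$

*Step 5: assembly.* Suppose that $\|\hat M-\kappa yy^T\|\le\delta$ and $v$ is a leading eigenvector of $\hat M$. Then

$$|\kappa|\{|y|^2-(v^Ty)^2\}\le2\delta, \tag{12}$$

because $|\kappa||y|^2-\delta\le\|\hat M\|=|v^T\hat Mv|\le|\kappa|(v^Ty)^2+\delta$.

The spaces $V_D$ are orthogonal and span $\mathbb R^d$. With $\Pi_V$ the projection onto $V$,

$$1-|\Pi_Ve|^2=|\Pi_{D_*}e|^2+\sum_{D<D_*}\{|\Pi_De|^2-(v_D^Te)^2\}.$$

There are at most $C\ell$ terms. By (10)–(12), the expectation is at most $C\ell(\eta+\tau\sqrt{\ell/n})$.

Finally, $\dim V\le C\ell$. For a subject in group 3, conditionally on $V$,

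$$E\|\Pi_VM\Pi_V\|_F^2\le\max_jE|\Pi_VX(t_j)|^4\le C\ell^2.$$

Applying (12) with $y=\Pi_Ve$ gives $E\{|\Pi_Ve|^2-(\hat e^Te)^2\}\le C(\eta+\ell/\sqrt n)$. Altogether,

$$E\{1-(\hat e^Te)^2\}\le C\ell\beta+C\ell^{3/2}\tau/\sqrt n.$$

Sum over $k\in\mathcal K$ and use (6). ∎

**Proof of Theorem 2.** Apply Proposition 3 with $\pi$ the identity and $\mathcal K=\{1,\dots,d\}$. When $d\ge\sqrt n$, we have $\beta_k\le1/d\le n^{-1/2}$. Replacing the endpoint frame by $P(t)$ adds at most $C(Lh)^2\le C/n$. Now integrate over the windows. ∎

**Proof of Theorem 3.** Here $\lambda_l=(3+s_l)/2$. By (R2),

$$\big|\langle s_k,\lambda_l\rangle-\tfrac12\mathbf 1\{k=l\}\big|\le2\theta/d, \tag{13}$$

so Assumption 1 holds. It suffices to treat one window.

(i) The variance of $r_k(t_j)^TX(t_j)$ lies in $[1,5/4]$ when $\lambda_k(t_j)=1$, and in $[7/4,2]$ otherwise. A chi-square tail bound gives $\mathrm{pr}(\hat s\ne s)\le2dwe^{-cn}$. If $n\ge C\ell$, this is at most $1/n$, and Theorem 2 applies on the complementary event. If $n<C\ell$, the claim is trivial because the loss is at most 4.

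(ii) Put $K_s(j,j')=s(j)^Ts(j')$. The motion of the frame gives

$$|E\hat K(j,j')-K_s(j,j')|\le2Ldh\le2/\sqrt n.$$

For a fixed symmetric $A$, the Gaussian marginals give $\operatorname{var}\operatorname{tr}(\hat\Sigma'_jA)\le C\|A\|_F^2/n$, and likewise for $\hat\Sigma_j''$. Also $\|2\Sigma(t_j)-3I\|_F^2=d$ and $E\|\hat\Sigma_j''-\Sigma(t_j)\|_F^2\le Cd^2/n$. Since the two halves are independent,

$$E\,\Xi^2\le C\Big(\frac dn+\frac{d^2}{n^2}\Big),\qquad\text{where}\quad\Xi^2=\frac1{w^2}\sum_{j,j'}(\hat K-K_s)^2(j,j').$$

View $K_s=\sum_ls_l\otimes s_l$ as an operator for the inner product $\langle\cdot,\cdot\rangle$. By the choice of $\hat s$, the Hilbert–Schmidt norm of $K_{\hat s}-K_s$ is at most $2\Xi$.

Let $Q$ project onto the orthogonal complement of $s_1,\dots,s_d$, and put $\delta_k^2=\langle Q\hat s_k,Q\hat s_k\rangle$. We have $QK_s=0$, and the Gram matrix of $\hat s$ is at least $I/2$ by (R2). Therefore

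$$4\Xi^2\ge\|QK_{\hat s}\|_{\mathrm{HS}}^2=\sum_{k,l}\langle Q\hat s_k,Q\hat s_l\rangle\langle\hat s_k,\hat s_l\rangle\ge\frac12\sum_k\delta_k^2. \tag{14}$$

By Lemma 2, each $k$ has an index $\pi(k)$ and a sign $\omega_k$ such that

$$p_k:=\frac1w\sum_j|\hat s_k(j)-\omega_ks_{\pi(k)}(j)|\le C_2(\delta_k^2+\theta/d).$$

Fix $\theta=\min\{1/64,1/(128C_2)\}$, and let $\mathcal K=\{k:\delta_k^2\le\theta\}$. Then $p_k\le1/64$ on $\mathcal K$, and $d-|\mathcal K|\le\sum_k\delta_k^2/\theta$.

The map $\pi$ is injective on $\mathcal K$. Otherwise two rows of $\hat s$ would have an inner product of absolute value at least $31/32$, contrary to (R2). Extend $\pi$ from $\mathcal K$ to a permutation. By (13), the array $\hat s$ satisfies, for $k\in\mathcal K$,

$$|\kappa_k|\ge1/8,\qquad\beta_k\le2\theta/d+2p_k\le\min\{1/16,\ C(\delta_k^2+1/d)\}.$$

Apply Proposition 3 conditionally on group 0. By (14), $d^{-1}\sum_kE\delta_k^2\le C(1/n+d/n^2)$, which gives the stated bound. ∎

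## Appendix C: Ancillary lemmas

The first lemma collects published results.

**Lemma 1.**

*(a) (Tropp, 2012, Corollary 3.3, iterated.) For a fixed symmetric $H$ and independent bounded symmetric $Y_i$,*
$$E\operatorname{tr}\exp\Big(H+\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\log Ee^{Y_i}\Big).$$

*(b) (Tropp, 2015, Corollary 6.2.1.) Let $\bar Y$ average $N$ independent copies of a $d\times d$ matrix $Y$ with $\|Y\|\le y$ and $\max(\|EYY^T\|,\|EY^TY\|)\le v$. Then*
$$E\|\bar Y-EY\|\le\sqrt{2v\log(2d)/N}+2y\log(2d)/(3N).$$

*(c) (Vershynin, 2018, Theorem 4.6.1.) Let $\hat\Sigma$ be the second-moment matrix of $N$ independent vectors in $\mathbb R^p$, whose coordinates are independent standard normal variables or fair signs. For $u\ge0$, put $\delta=C(\sqrt p+u)/\sqrt N$. Then $\|\hat\Sigma-I\|\le\max(\delta,\delta^2)$ with probability at least $1-2e^{-u^2}$.*

*(d) (Tsybakov, 2009, Theorem 2.5.) Suppose that $H+1\ge3$ parameters are pairwise at least $\delta$ apart in a pseudometric, and that $\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le(\log H)/16$ for $i=1,\dots,H$. Then the minimax squared error is at least $c\delta^2$.*

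*(e) (Friedgut, Kalai and Naor, 2002.) If $F:\{\pm1\}^d\to\{\pm1\}$ satisfies $E\{F(\sigma)-a^T\sigma\}^2\le\delta^2$ for some $a$, then $E\{F(\sigma)-\omega\sigma_l\}^2\le C\delta^2$ for some index $l$ and sign $\omega$.*

**Lemma 2.** *Let $s$ be rich, and let $f\in\{\pm1\}^w$ be at distance $\delta$ from the span of $s_1,\dots,s_d$ in the norm of $\langle\cdot,\cdot\rangle$. Then, for some index $l$ and sign $\omega$,*

$$\frac1w\sum_j|f(j)-\omega s_l(j)|\le C_2(\delta^2+\theta/d),$$

*where $C_2$ does not depend on $\theta\le1/64$.*

*Proof.* Write the projection of $f$ on the span as $a^Ts$. By (R2), $|a|\le2$. Since $f$ is sign-valued, $w^{-1}\sum_j(|a^Ts(j)|-1)^2\le\delta^2$. Expanding the square and using (R2) and (R3),

$$E(|a^T\sigma|-1)^2\le\delta_1^2:=\delta^2+6\theta/d.$$

Lemma 1(e), applied to the sign of $a^T\sigma$, shows that $a$ is within $C\delta_1$ of a signed coordinate vector. By (R2), $f$ is then within $C\delta_1$ of the corresponding $\omega s_l$. Finally, $|f-\omega s_l|=\frac12|f-\omega s_l|^2$ pointwise. ∎

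**Proof of Proposition 1.** For a tuple $B=(B_k)$ of symmetric matrices, put

$$H_j(B)=\sum_ks_k(j)B_k-\frac12\sum_kB_k^2,\qquad\Phi(B)=\sum_j\lambda_{\max}^+\{H_j(B)\}.$$

Since $\log\cosh B_k\preceq B_k^2/2$, Lemma 1(a) gives $E\operatorname{tr}e^{H_j(B)}\le d$. Independence over $j$ then gives $Ee^{\Phi(B)}\le(d+1)^w$.

Let $G_k$ be independent standard Gaussian elements of the space of symmetric matrices with the Frobenius inner product. Then $EG_k^2=\frac{d+1}2I$. Let $\nu_B$ be the law of $(B_k+G_k/d)_k$. By Markov's inequality, with probability at least $1-e^{-w}$,

$$\log\int e^\Phi\,d\nu_0\le w\{1+\log(d+1)\}.$$

The mean of $H_j$ under $\nu_B$ is $H_j(B)-\frac{d+1}{4d}I$. On the above event, the convexity of $\lambda_{\max}^+$ and the variational inequality for relative entropy give, simultaneously for all $B$,

$$\Phi(B)-\frac w2\le\int\Phi\,d\nu_B\le\mathrm{KL}(\nu_B,\nu_0)+w\{1+\log(d+1)\}.$$

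Here $\mathrm{KL}(\nu_B,\nu_0)=\frac{d^2}2\sum_k\|B_k\|_F^2$. Since $w\ge d^3$ and $\frac32+\log(d+1)\le4\log d$, this proves (R1).

For (R2), multiply each vector $(1,s(j))$ by an independent fair sign. This leaves the Gram matrix unchanged and makes the coordinates independent fair signs. By Lemma 1(c), (R2) fails with probability at most $2e^{-cw/d^2}$ when $w\ge Cd^3$.

For (R3), symmetrization and the contraction principle bound the expected supremum over $|a|\le2$ by $C\sqrt{d/w}\le\theta/(2d)$. Changing one column changes the supremum by at most $2\sqrt d/w$. By the bounded differences inequality, (R3) fails with probability at most $e^{-cw/d^3}$. ∎
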